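# Exact statistics of split Gibbs states in one-dimensional directed polymers with free boundary conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the continuum directed polymer in $1+1$ dimensions with one free end, we study the rare samples in which the thermal distribution of the end point is shared among $k\ge2$ given intervals of the scale $t^{2/3}$. We prove that as $t\to\infty$ their probability is of order $t^{-(k-1)/3}$, that their weights follow the measure $dq_1\cdots dq_{k-1}/(q_1\cdots q_k)$, and that the amplitude is the integral of an explicit $k\times k$ determinant built from the GOE Tracy–Widom kernel. This gives a local limit theorem for the ratio of the right and left partition functions, the Hwa–Fisher scaling form in an integrated sense, and the exact asymptotics of all moments of order $n>1/4$ of the thermal variance of the end point.

## I. Introduction

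An elastic string in a quenched random potential is the basic equilibrium model of the Kardar–Parisi–Zhang class [1]. In one transverse dimension, a string $x(\tau)$ with $x(0)=0$ has the energy

$$H=\int_0^t d\tau\,\Big\{\tfrac12\dot x(\tau)^2+V[x(\tau),\tau]\Big\},\tag{1}$$

where $V$ is space-time white noise. We set the temperature and the disorder strength to one, and write $\mathbf E$ and $\mathbf P$ for averages and probabilities over $V$. The partition function $Z(x)$ of strings ending at $x$ is defined as the Itô solution of $\partial_tZ=\frac12\partial_x^2Z-VZ$ with delta initial data. When the end is free, the partition function is

$$Z=\int_{-\infty}^0Z(x)\,dx+\int_0^\infty Z(x)\,dx\equiv Z_-+Z_+ .\tag{2}$$

Dotsenko [2] used this splitting to regularize his replica derivation of the GOE Tracy–Widom law of $\ln Z$, which had been obtained earlier in [3]. In a typical sample one of the two terms overwhelms the other. We ask how often they are comparable, and how the weight is then shared.

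A hint is contained in the one-cluster factor $\mathcal G$ of [2]. At zero momentum, for $a$ left and $b$ right replicas, $a!\,b!\,\mathcal G$ equals $\Gamma(a)\Gamma(b)/\Gamma(a+b)$ times a function of $a+b$. These are the moments of the non-normalizable measure $dq/[q(1-q)]$. We show that this measure does describe $Z_+/Z$ in the rare samples, and we compute their frequency. The same is done for any number of intervals.

Introduce the scaled profile

$$\lambda=(t/2)^{1/3},\qquad h(y)=h_\lambda(y)=\lambda^{-1}\big[\ln Z(2\lambda^2y)+t/24\big].\tag{3}$$

For a set $I\subset\mathbb R$ put

$$f(I)=\lambda^{-1}\ln\int_Ie^{\lambda h(y)}dy,\qquad f=f(\mathbb R),\qquad \rho(I)=e^{\lambda[f(I)-f]}.\tag{4}$$

Thus $\rho$ is the thermal distribution of the scaled end point.

The answer involves the operator on $L^2(0,\infty)$ with kernel

$$B_m(\omega,\omega')=2^{-1/3}\mathrm{Ai}\big(2^{-1/3}(\omega+\omega'+2m)\big),\qquad\det(1-B_m)=F_1(2^{2/3}m).\tag{5}$$

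Here $F_1$ is the GOE Tracy–Widom distribution function [4]. Up to rescaling, $B_m$ is the kernel that appears in [2]. Define

$$\psi_y(\omega)=-2\,\partial_\omega\Big[e^{-2y^3/3-y(\omega+m)}\mathrm{Ai}(\omega+m+y^2)\Big],\qquad\gamma(\ell)=(4\pi\ell^3)^{-1/2},\tag{6}$$

and, for $y_1<\dots<y_k$,

$$D_k(\mathbf y;m)=F_1(2^{2/3}m)\,\det\Big[\big\langle\psi_{y_i},(1-B_m)^{-1}\psi_{-y_j}\big\rangle-\mathbf 1_{i<j}\,\gamma(y_j-y_i)\Big]_{i,j=1}^k.\tag{7}$$

Finally, let $\mu(dq)=dq_1\cdots dq_{k-1}/(q_1\cdots q_k)$ on the simplex $q_j>0$, $\sum_j q_j=1$.

**Theorem 1.** *Fix $k\ge2$ and disjoint intervals $I_1<\dots<I_k$ of positive length. They may be unbounded or adjacent. Let $G(p;m)$ be continuous on $[0,1]^k\times\mathbb R$, with $|G|\le C(p_1\cdots p_k)^a$ for some $a>0$. Then*

$$\lim_{t\to\infty}\lambda^{k-1}\,\mathbf E\,G\big(\rho(I_1),\dots,\rho(I_k);f\big)=\int dm\int_{I_1\times\dots\times I_k}\!\!d\mathbf y\;D_k(\mathbf y;m)\int\mu(dq)\,G(q;m).\tag{8}$$

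*Moreover $D_k\ge0$, and $\Lambda(\mathbf I)=\int dm\int_{I_1\times\dots\times I_k}D_k\,d\mathbf y$ is finite and positive.*

In particular, for all real $a_j>0$,

$$\mathbf E\prod_{j=1}^k\rho(I_j)^{a_j}\sim\frac{\Lambda(\mathbf I)}{\lambda^{k-1}}\,\frac{\Gamma(a_1)\cdots\Gamma(a_k)}{\Gamma(a_1+\dots+a_k)}.\tag{9}$$

For the splitting (2), approximating indicators by continuous functions gives, for fixed $\alpha<\beta$,

$$\mathbf P\Big(\alpha<\ln\frac{Z_+}{Z_-}<\beta\Big)\sim\frac{\beta-\alpha}{\lambda}\int dm\int_{y<0<y'}dy\,dy'\,D_2(y,y';m).\tag{10}$$

The second result concerns the distance between two replicas. Put $\sigma(\ell)=\iint D_2(y,y+\ell;m)\,dy\,dm$.

**Theorem 2.** *Let $n>0$. Let $v\ge0$ be piecewise continuous on $(0,\infty)$, with $v(\ell)\le C\ell^\nu$ for some $\nu>1/(2n)$. Put $U=\iint_{y<y'}v(y'-y)\,\rho(dy)\rho(dy')$. Then*

$$\lim_{t\to\infty}\lambda\,\mathbf E\,U^n=\frac{\Gamma(n)^2}{\Gamma(2n)}\int_0^\infty v(\ell)^n\sigma(\ell)\,d\ell<\infty.\tag{11}$$

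Take $n=1$ and $v$ an indicator. For fixed $\ell>0$, the averaged probability that two replicas end more than $2\lambda^2\ell$ apart is then asymptotic to $2\lambda^{-1}\int_\ell^\infty\sigma$. In this integrated sense their separation $x$ has the density $|x|^{-3/2}w(\ell)$, where $\ell=|x|/2\lambda^2$ and $w(\ell)=\sqrt2\,\ell^{3/2}\sigma(\ell)$.

Taking $v=\ell^2$ gives the moments of the thermal variance of the end point:

$$\mathbf E\big(\langle x^2\rangle-\langle x\rangle^2\big)^n\sim4^n\lambda^{4n-1}\,\frac{\Gamma(n)^2}{\Gamma(2n)}\int_0^\infty\ell^{2n}\sigma(\ell)\,d\ell,\qquad n>\tfrac14.\tag{12}$$

That rare samples with two almost degenerate ground states control thermal fluctuations is an old prediction [5–7]. Hwa and Fisher [6] conjectured the form $|x|^{-3/2}w(x/t^{2/3})$. Das and Zhu [8] proved that in a typical sample the end point is localized in a window of order one. Building on this, Dunlap, Gu and Li [9] proved the $|x|^{-3/2}$ decay when $t\to\infty$ is taken first. Theorem 2 treats the regime $x\sim t^{2/3}$ and identifies $w$.

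At zero temperature, $D_1$ is the joint density of the maximum and the maximizer found by Moreno Flores, Quastel and Remenik [10]; see also [11] for the end point distribution. Corwin, Hammond, Hegde and Matetski [12] obtained a density of two maximizers for the KPZ fixed point, as a combination of four Fredholm determinants. We therefore claim no novelty for the zero-temperature density when $k\le2$. Exceptional times with more maximizers were studied in [13].

What is new here is the determinant (7) for all $k$, together with the positive-temperature limits (8) and (11). These limits do not follow from convergence to the Airy process, since they concern events of vanishing probability.

In Section II the problem is reduced to one about almost degenerate ground states. Their density is computed in Section III, where both proofs are completed. Section IV lists the key points and the limitations. The replica method is not used.

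## II. Mapping to degenerate ground states

Let $h_\infty(y)=\mathcal A(y)-y^2$, where $\mathcal A$ is the Airy$_2$ process. We use three known facts, valid for $1\le\lambda\le\infty$.

**(A)** The process $h_\lambda(y)+y^2$ is stationary [14]. As $\lambda\to\infty$, $h_\lambda\to h_\infty$ in law, locally uniformly [15].

**(B)** For every $p>0$, uniformly in $\lambda$ and in $0<\delta\le1$,

$$\mathbf E\exp\Big(p|h(0)|+p\,\delta^{-1/2}\sup_{0\le y\le\delta}|h(y)-h(0)|\Big)\le C_p.$$

This follows from the one-point and increment tail bounds of [16], and for $\lambda=\infty$ from Fatou's lemma. By (A), the same bound for the increments on an interval inside $[-N,N]$ holds with $C_pe^{C_pN}$.

**(C)** There is a second continuous curve $\tilde h$ with the following property [17]. Given $\tilde h$, and given $h$ outside a bounded interval, $h$ on that interval is a Brownian bridge of variance 2 per unit length, reweighted by a factor $\Theta(h)$. This factor is $\exp(-2\lambda^2\int e^{\lambda(\tilde h-h)})$ for $\lambda<\infty$, and $\mathbf 1\{h>\tilde h\}$ for $\lambda=\infty$. We use only that $\Theta$ is bounded and nondecreasing in $h$.

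Below, constants $C,c>0$ may depend on fixed parameters and fixed intervals. They never depend on $\lambda$, $N$, $s$ or the scales $\delta$.

### Shifting the profile

Let $\varphi\ge0$ be continuous, piecewise linear and compactly supported. Put $W_\varphi=\exp\big(\frac12\int\varphi'dh-\frac14\int\varphi'^2\big)$. For every measurable functional $\Phi\ge0$,

$$\mathbf E\big[\Phi(h+\varphi)W_{-\varphi}\big]\le\mathbf E\,\Phi(h)\le\mathbf E\big[\Phi(h-\varphi)W_\varphi\big].\tag{13}$$

To see this, apply (C) on an interval containing the support of $\varphi$, and let $\mathbf E_0$ denote the free bridge average. Monotonicity and the Cameron–Martin formula give

$$\mathbf E_0[\Phi(h+\varphi)\Theta(h)]\le\mathbf E_0[\Phi(h+\varphi)\Theta(h+\varphi)]=\mathbf E_0[\Phi(h)\Theta(h)W_\varphi].$$

Hence $\mathbf E\,\Phi(h+\varphi)\le\mathbf E[\Phi(h)W_\varphi]$. Replacing $\Phi$ by $\Phi/W_\varphi$ and by $\Phi(\cdot-\varphi)$ gives the two halves of (13). Raising a curve to exploit the Gibbs property is a familiar device; see for example [18].

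### A local estimate

Let $\lambda<\infty$ and fix $r\in(0,1]$. For $\lambda^{-2}\le\delta\le r/2$ define

$$\chi(b,\delta)=\min\Big\{1,\ \exp\Big(\lambda\big[\sqrt\delta+f([b-2\delta,b+2\delta])-f([b-r,b+r])\big]\Big)\Big\}.$$

Suppose $b_1,\dots,b_l\in[-N,N]$ are at mutual distances at least $2r$. We claim that for all $a,\varepsilon>0$,

$$\mathbf E\prod_i\chi(b_i,\delta_i)^a\le Ce^{CN}\prod_i\delta_i^{1-\varepsilon}.\tag{14}$$

Consider first one point. Take a small $\eta>0$ and put $\kappa=\delta^{1/2-\eta}$. Let $h^*$ be the maximum of $h$ on $[b-r,b+r]$, and let $\Omega$ be its largest oscillation there over a distance $2\delta$. Then

$$f([b-r,b+r])\ge h^*-\Omega+\lambda^{-1}\ln\delta,\qquad f([b-2\delta,b+2\delta])\le h(b)+\Omega+\lambda^{-1}\ln4\delta.$$

Since $\lambda^{-1}\le\sqrt\delta\le\kappa$, the square bracket in $\chi$ is at most $3\kappa+2\Omega-(h^*-h(b))$. If $\Omega\le\kappa$ and $h^*>h(b)+6\kappa$, this gives $\chi\le e^{-\lambda\kappa}\le\exp(-\delta^{-\eta})$. Therefore $\chi^a\le\mathbf 1_E+R$, where

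$$E=\Big\{h^*\le h(b)+6\kappa,\ \ \max_\pm|h(b\pm r)-h(b)|\le\delta^{-\eta}\Big\},$$

$$R=e^{-a\delta^{-\eta}}+\mathbf 1\{\Omega>\kappa\}+\mathbf 1\Big\{\max_\pm|h(b\pm r)-h(b)|>\delta^{-\eta}\Big\}.$$

By (B) and a union bound over $O(1/\delta)$ intervals, $\|R\|_p\le Ce^{CN}\delta$ for each fixed $p$.

Now apply (C) on $(b,b+r)$. Staying below $h(b)+6\kappa$ is a decreasing event, and the Brownian bridge is positively associated [19]. So the increasing weight $\Theta$ can only lower the probability of this event. When $|h(b+r)-h(b)|\le\delta^{-\eta}$, the reflection principle bounds the free probability by

$$6\kappa(6\kappa+\delta^{-\eta})/r\le C\delta^{1/2-2\eta}.$$

The same holds on $(b-r,b)$. All these open intervals are disjoint, so successive conditioning gives $\mathbf P(\bigcap_{i\in T}E_i)\le C\prod_{i\in T}\delta_i^{1-4\eta}$ for every set $T$ of indices. Expanding $\prod_i(\mathbf 1_{E_i}+R_i)$ and applying Hölder's inequality proves (14).

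### A uniform bound for boxes

Let $J_1<\dots<J_k$ be intervals of length at most one, and put $N=2+\max_j\sup_{J_j}|y|$. Suppose that for each $1\le i<k$ we have a point $b_i$ and a scale $\delta_i\in[\lambda^{-2},r]$. We require $\sup J_i\le b_i\le\inf J_{i+1}$, $b_{i+1}-b_i\ge2r$, and the following.

1. If $\delta_i>2\lambda^{-2}$, then one of the intervals $(b_i-\delta_i,b_i)$ and $(b_i,b_i+\delta_i)$ lies between $J_i$ and $J_{i+1}$. We call it the $i$-th gap.
2. If $\delta_i\le r/2$, then $J_i\subset[b_i-2\delta_i,b_i]$.

We claim that for all $a,\varepsilon>0$,

$$\lambda^{k-1}\,\mathbf E\prod_{j=1}^k\rho(J_j)^a\le Ce^{-cN^2}\prod_{i=1}^{k-1}\delta_i^{1/2-\varepsilon}.\tag{15}$$

Let $S=\{i:\delta_i>2\lambda^{-2}\}$. For $i\in S$, let $\varphi_i$ vanish to the left of the $i$-th gap and rise linearly to $\sqrt{\delta_i}$ across it. It then stays constant up to $N$ and falls linearly to zero at $N+1$. Put $\varphi=\sum_{i\in S}\theta_i\varphi_i$ with $\theta\in[0,1]^S$. By (B), $\|\sup_\theta W_\varphi\|_p\le Ce^{CN}$ for each fixed $p$.

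Let $\rho^\theta$ be the measure (4) built from $h-\varphi$, and put $\Pi=\prod_j\rho^\theta(J_j)$. We bound $\Pi$ in three ways.

*First,* for $i\in S$ the quantity $L_i=\ln[\rho^\theta(J_{i+1})/\rho^\theta(J_i)]$ equals $L_i|_{\theta=0}-\lambda\sqrt{\delta_i}\,\theta_i$. Since $\Pi\le e^{-|L_i|}$ for each $i$, we have $\Pi\le\prod_{i\in S}e^{-|L_i|/k}$.

*Second,* $\varphi$ oscillates by at most $\sqrt{\delta_i}$ on $[b_i-r,b_i+r]$. By condition 2, $\Pi\le\prod_{i:\,\delta_i\le r/2}\chi(b_i,\delta_i)$.

*Third,* let $J_*$ be an interval at which the maximum defining $N$ is attained. Since $\lambda\ge1$ and $\Pi\le1$,

$$\Pi\le Y:=\exp\Big(k+\sup_{J_*}h-\inf_{[0,1]}h\Big).$$

By (A) and (B), $\|Y^{a/3}\|_p\le Ce^{-cN^2}$ for each fixed $p$.

Apply the right half of (13) and average over $\theta$. Use each of the three bounds for one factor $\Pi^{a/3}$. Only the first bound depends on $\theta$, and its integral is at most $C\prod_{i\in S}(\lambda\sqrt{\delta_i})^{-1}$. This product may be extended to all $i$, because $\lambda\sqrt{\delta_i}\le\sqrt2$ for $i\notin S$.

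By Hölder's inequality, with exponent close to one on the product of the $\chi$'s, and by (14), the remaining expectation is at most $Ce^{CN-cN^2}\prod_i\delta_i^{1-\varepsilon}$. This proves (15).

### Passing to zero temperature

Now fix disjoint compact intervals $J_1<\dots<J_k$ of positive length, and define

$$M=\max_{\mathbb R}h_\infty,\qquad M_j=\max_{J_j}h_\infty,\qquad\Delta=M-\min_jM_j.$$

By (A) and (B), the variables $\sup_y[h_\lambda(y)+y^2/2]$ are tight. Laplace's method therefore shows that $f\to M$ and $f(J_j)\to M_j$ in law, jointly with $h_\lambda\to h_\infty$. Along any sequence $\lambda\to\infty$ we use a coupling in which these limits hold almost surely.

Choose continuous piecewise linear functions $0\le\varphi_j\le1$ with disjoint compact supports and $\varphi_j=1$ on $J_j$. Put

$$\varphi=\sum_j\theta_j\varphi_j,\quad\theta\in[0,s]^k,\qquad\Xi=\sum_j\Big(\Big|\int\varphi_j'\,dh\Big|+\int\varphi_j'^2\Big).$$

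For $s\le1$ we have $e^{-s\Xi}\le W_{\pm\varphi}\le e^{s\Xi}$. By (B), every exponential moment of $\Xi$ is bounded uniformly in $\lambda$.

We shall use the change of variables

$$z_j=m+\lambda^{-1}\ln q_j,\quad\sum_jq_j=1,\qquad dz_1\cdots dz_k=\lambda^{-(k-1)}\,dm\,\mu(dq).\tag{16}$$

This is the origin of both the measure $\mu$ and the power of $\lambda$ in (8).

*Upper bound.* Apply the right half of (13) to $\prod_j\rho(J_j)^a$, average over $\theta$, and use (16) with $z_j=f(J_j)-\theta_j$. For the profile $h-\varphi$, the quantity $f$ is at least $\max(m,f-s)$, where the last $f$ refers to $h$. So the weight of $J_j$ is at most $q_je^{-\lambda(f-s-m)_+}$. Thus $\lambda^{k-1}\mathbf E\prod_j\rho(J_j)^a$ is at most

$$s^{-k}\,\mathbf E\Big[e^{s\Xi}\int\mu(dq)\prod_jq_j^a\int dm\;e^{-\lambda ka(f-s-m)_+}\prod_j\mathbf 1\big\{0\le f(J_j)-m-\lambda^{-1}\ln q_j\le s\big\}\Big].$$

The $m$-integral is at most $s$. In the limit, only $M-s\le m\le\min_jM_j$ can contribute to it. By the reverse Fatou lemma and the uniform integrability of $e^{s\Xi}$,

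$$\limsup_{\lambda\to\infty}\lambda^{k-1}\mathbf E\prod_j\rho(J_j)^a\le\frac{\Gamma(a)^k}{\Gamma(ka)}\;s^{-k}\,\mathbf E\big[e^{s\Xi}(s-\Delta)_+\big].\tag{17}$$

*Lower bound.* Let $I_j$ and $G\ge0$ be as in Theorem 1. Take $J_j$ in the interior of $I_j$, and take $\varphi_j$ supported in $I_j$. Let $z_j(\theta_j)$ be the value of $f(I_j)$ for the profile $h+\varphi$. Its derivative is a thermal average of $\varphi_j$, so it lies in $(0,1]$ and $d\theta_j\ge dz_j$. Also $z_j(0)\le f$ and $z_j(s)\ge f(J_j)+s$.

Apply the left half of (13), average over $\theta$, and use (16). Fix $q$, and fix $m$ with $M<m<\min_jM_j+s$. For large $\lambda$, the corresponding point $z$ lies in the range of integration.

The shift does not change the profile outside $\bigcup_j I_j$. That region therefore has weight at most $e^{\lambda(f-m)}\to0$, and the arguments of $G$ tend to $(q;m)$. Put $\bar G(m)=\int G(q;m)\,\mu(dq)$, which is a bounded function. Fatou's lemma gives

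$$\liminf_{\lambda\to\infty}\lambda^{k-1}\,\mathbf E\,G\ge s^{-k}\,\mathbf E\Big[e^{-s\Xi}\int_M^{M+(s-\Delta)_+}\bar G(m)\,dm\Big].\tag{18}$$

The same argument works for $s>1$ with $e^{-s^2\Xi}$ in place of $e^{-s\Xi}$.

It remains to find the behaviour of (17) and (18) as $s\to0$.

## III. Probability distribution of degenerate ground states

With $J_1,\dots,J_k$ as above, let

$$P_s(m)=\mathbf P\big(M\le m,\ \ M_j>m-s\text{ for all }j\big).$$

We shall prove that for every $m$,

$$\lim_{s\to0}s^{-k}P_s(m)=\int_{J_1\times\dots\times J_k}D_k(\mathbf y;m)\,d\mathbf y.\tag{19}$$

As in [10, 12], the method is to lower a barrier slightly and expand a Fredholm determinant.

### The barrier formula

Put $e_y(z)=e^{-2y^3/3-yz}\mathrm{Ai}(z+y^2)$. This function solves $\partial_ye=-\partial_z^2e$. Let $X$ be Brownian motion of variance 2 per unit length, started at $x$. For a bounded lower semicontinuous barrier $g$, define

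$$\tau_\pm=\inf\{y\ge0:X(y)\ge g(\pm y)\},$$

$$\Phi_\pm^g(x,\omega)=\mathrm{Ai}(\omega+x)-\mathbf E_x\big[e_{\tau_\pm}(\omega+X(\tau_\pm));\ \tau_\pm<\infty\big].$$

The one-point formula for the KPZ fixed point with initial data $-g$ [20], which extends the formulas of [21], states that $\mathbf P(h_\infty\le g)=\det(1-K^g)$ on $L^2(0,\infty)$, where

$$K^g(\omega,\omega')=\int dx\,\Big[\mathrm{Ai}(\omega+x)\mathrm{Ai}(\omega'+x)-\Phi_-^g(x,\omega)\Phi_+^g(x,\omega')\Big].\tag{20}$$

Suppose that $g=m$ outside $(-L,L)$. Both $e_y(\omega+X(y))$ and $e_y(\omega+2m-X(y))$ are martingales, and they agree when $X(y)=m$. While $X\le m$, the second is bounded and tends to zero as $y\to\infty$. Stop the first at $\tau_\pm\wedge L$. On $\{\tau_\pm>L\}$, run the second from $L$ to $\tau_\pm$. This gives

$$\Phi^g_\pm(x,\omega)=\mathbf E_x\big[\Psi_{m-X(L)}(\omega);\ \tau_\pm>L\big],\qquad\Psi_u(\omega)=e_L(\omega+m-u)-e_L(\omega+m+u).\tag{21}$$

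The decay of the Airy function gives $\|\Psi_u\|_{L^2(0,\infty)}\le Ce^{Cu}$ for $u\ge0$.

For $g\equiv m$ we may take $L=0$. Then (20) becomes $\int\mathrm{Ai}(\omega+x)\mathrm{Ai}(\omega'+2m-x)\,dx$, which is $B_m(\omega,\omega')$.

Now choose $L$ with all $J_j\subset(-L,L)$. For $S\subset\{1,\dots,k\}$, let $g_S$ equal $m-s$ on $\bigcup_{j\in S}J_j$ and $m$ elsewhere. By inclusion and exclusion,

$$P_s(m)=\sum_S(-1)^{|S|}\det(1-K^{g_S}).\tag{22}$$

For a nonempty set $T$ of indices, let $w_T(u,u')$ be the Brownian transition density from $(-L,u)$ to $(L,u')$, restricted to paths that stay positive and visit $(0,s]$ during every $J_j$ with $j\in T$. Put

$$V_T=\int_0^\infty\!\!\int_0^\infty w_T(u,u')\,\Psi_u\otimes\Psi_{u'}\,du\,du'.$$

Subtract (20) for $g\equiv m$ from (20) for $g_S$, and insert (21). The integral over $x$ joins the two halves of $m-X$ into one path on $[-L,L]$. The difference counts positive paths that visit $(0,s]$ during at least one $J_j$ with $j\in S$. A second use of inclusion and exclusion gives

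$$1-K^{g_S}=1-B_m+\sum_{\emptyset\ne T\subset S}(-1)^{|T|}V_T.\tag{23}$$

### The limit of small $s$

Let $p_y(u,u')$ be the transition density of Brownian motion killed at zero. The density of the time of first passage from $u$ to zero is

$$\pi_y(u)=\partial_{u'}p_y(u,u')|_{u'=0}=u\,\gamma(y)\,e^{-u^2/4y}.$$

Differentiating the Chapman–Kolmogorov equation at zero gives

$$\int_0^\infty p_y(u,u')\pi_{y'}(u')\,du'=\pi_{y+y'}(u),\qquad\int_0^\infty\pi_y(u)\pi_{y'}(u)\,du=\gamma(y+y').\tag{24}$$

Consider one interval $J=[\alpha,\beta]$ inside a time interval $(y_-,y_+)$. Decompose the paths according to their first visit to $(0,s]$ during $J$. Those already there at time $\alpha$ contribute at most $Cs^3e^{-c(u^2+u'^2)}$. The others contribute

$$\int_0^\infty d\xi\;p_{\alpha-y_-}(u,s+\xi)\int_Jdy\;\pi_{y-\alpha}(\xi)\,p_{y_+-y}(s,u').$$

We have $s^{-1}p_{y_+-y}(s,u')\to\pi_{y_+-y}(u')$, with the bound $Ce^{-cu'^2}$. Also $\int_J\pi_{y-\alpha}(\xi)\,dy\le Ce^{-c\xi^2}$. So the one-interval kernel divided by $s$ is at most $Ce^{-c(u^2+u'^2)}$. By (24) it converges to

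$$\int_J\pi_{y-y_-}(u)\,\pi_{y_+-y}(u')\,dy.$$

Cut $[-L,L]$ at points between the $J_j$. Then $w_T$ is a composition of such kernels and of killed heat kernels, and hence $s^{-|T|}w_T\le Ce^{-c(u^2+u'^2)}$. In the limit, (24) joins consecutive visits by factors $\gamma$.

At the two ends we use

$$\int_0^\infty p_{L-y}(u,u')\Psi_{u'}(\omega)\,du'=e_y(\omega+m-u)-e_y(\omega+m+u).$$

Differentiating at $u=0$ gives $\int_0^\infty\pi_{L-y}(u')\Psi_{u'}\,du'=\psi_y$. For $T=\{j_1<\dots<j_l\}$, dominated convergence now yields, in trace norm,

$$s^{-l}V_T\longrightarrow\int_{J_{j_1}\times\dots\times J_{j_l}}\psi_{-y_{j_1}}\otimes\psi_{y_{j_l}}\;\prod_{i=1}^{l-1}\gamma(y_{j_{i+1}}-y_{j_i})\,d\mathbf y.\tag{25}$$

The operator $1-B_m$ is invertible, since its determinant is positive. Consider

$$\det\Big(1+\sum_T\zeta_T\,s^{-|T|}(1-B_m)^{-1}V_T\Big).$$

This is an entire function of the variables $\zeta_T$, bounded by $\exp(C\sum_T|\zeta_T|)$ uniformly in $s$. By (23), we must evaluate it at $\zeta_T=(-s)^{|T|}\mathbf 1_{T\subset S}$.

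The alternating sum (22) removes every monomial whose sets $T$ do not cover $\{1,\dots,k\}$, and multiplies the others by $(-1)^k$. The surviving monomials of order $s^k$ correspond to partitions of $\{1,\dots,k\}$. All the others together contribute $O(s^{k+1})$.

Write $Q_{ij}=\langle\psi_{y_i},(1-B_m)^{-1}\psi_{-y_j}\rangle$. The coefficient belonging to a partition is multilinear in the $V_T$, and for rank-one operators it is the determinant of their scalar products. By (25), the limit in (19) is therefore $F_1(2^{2/3}m)$ times the integral over $J_1\times\dots\times J_k$ of

$$\sum_{\text{partitions }\mathcal P}\ \det\big[Q_{\max T,\,\min T'}\big]_{T,T'\in\mathcal P}\ \prod_{T\in\mathcal P}\ \prod_{\substack{i<j\\ \text{consecutive in }T}}\gamma(y_j-y_i).\tag{26}$$

This sum is the determinant in (7). Indeed, expand that determinant over permutations, and in each factor choose either $Q$ or $-\gamma$. The chosen $\gamma$-entries form disjoint increasing chains, which are the blocks of a partition. Contracting one such entry shortens a cycle by one, and the resulting change of sign cancels the minus sign of the entry. The remaining $Q$-entries lead from the last element of a block to the first element of a block, and they sum to the determinant in (26).

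This proves (19). Since $D_k$ is continuous and the $J_j$ are arbitrary, it also shows that $D_k\ge0$.

### Proof of Theorem 1

We first integrate (19) over $m$. Apply the right half of (13) at $\lambda=\infty$, averaged over $\theta\in[0,1]^k$. For $s\le1$ this gives

$$P_s(m)\le\mathbf E\Big[e^{\Xi}\int d\theta\prod_j\mathbf 1\{m-s<M_j-\theta_j\le m\}\Big]\le s^k\,\mathbf E\big[e^\Xi\,\mathbf 1\{|M_1-m|\le1\}\big].$$

The last expectation is integrable in $m$. Dominated convergence shows that for bounded $\bar G$,

$$s^{-k}\,\mathbf E\int_M^{M+(s-\Delta)_+}\bar G(m)\,dm=s^{-k}\int\bar G(m)P_s(m)\,dm\longrightarrow\int dm\,\bar G(m)\int_{\mathbf J}D_k\,d\mathbf y,\tag{27}$$

where $\mathbf J=J_1\times\dots\times J_k$.

In particular $\mathbf E(2s-\Delta)_+\le Cs^k$, so $\mathbf P(\Delta<s)\le Cs^{k-1}$. By Hölder's inequality,

$$\mathbf E\big[|e^{\pm s\Xi}-1|\,(s-\Delta)_+\big]\le Cs^2\,\mathbf P(\Delta<s)^{1-1/k}\le Cs^{k+1/k}.$$

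So the factors $e^{\pm s\Xi}$ in (17) and (18) disappear as $s\to0$.

Let $s\to0$ in (18), and then let $J_j$ increase to the interior of $I_j$. We find that *for $G\ge0$, the lower limit of the left side of (8) is at least the right side.* In the same way, (17) gives, for separated compact intervals,

$$\limsup_{\lambda\to\infty}\lambda^{k-1}\mathbf E\prod_j\rho(J_j)^a\le\frac{\Gamma(a)^k}{\Gamma(ka)}\,\Lambda(\mathbf J).\tag{28}$$

We next extend (28) to the intervals $I_j$. We may assume $a\le1$. Choose $b_i$ between $I_i$ and $I_{i+1}$, and choose $r\le1$ with $b_{i+1}-b_i\ge2r$.

For $\mathbf y\in I_1\times\dots\times I_k$, put $d_i=\max(b_i-y_i,\,y_{i+1}-b_i)$. Among the scales $r,r/2,r/4,\dots$ that are at least $\lambda^{-2}$, let $\delta_i$ be the largest one not exceeding $d_i$. If there is none, let $\delta_i$ be the smallest scale.

Record the scales $\delta_i$, the side on which each $d_i$ is attained, and the integer parts of the $y_j$. This covers $I_1\times\dots\times I_k$ by boxes satisfying conditions 1 and 2 of Section II. For given scales and a given integer part of $N$, there are at most $CN^k$ boxes.

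Call a box exceptional if $N>N_0$ or if some $\delta_i\le\delta_0$. By (15), the sum of $\lambda^{k-1}\mathbf E\prod_j\rho(J_j)^a$ over exceptional boxes tends to zero as $N_0\to\infty$ and $\delta_0\to0$, uniformly in $\lambda$.

For large $\lambda$, the points in the other boxes satisfy $|y_j|\le N_0$ and $y_{i+1}-y_i\ge\delta_0$. They are covered by finitely many disjoint cubes of a grid of mesh $\delta_0/3$. We intersect these cubes with $I_1\times\dots\times I_k$; the sides of each resulting box have disjoint closures.

Now use $(\sum x)^a\le\sum x^a$, and apply (28) to each of these boxes. This shows that the upper limit in (28), with $I_j$ in place of $J_j$, is finite. Sending $N_0\to\infty$ and $\delta_0\to0$ proves (28) for the $I_j$.

Together with the lower bound, this proves (8) for $G_0=(p_1\cdots p_k)^a$, and shows that $\Lambda(\mathbf I)<\infty$. Applying the lower bound to the nonnegative functions $CG_0\pm G$ then proves (8) in general.

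Finally, take $G=G_0$ in the version of (18) for $s>1$, with $s$ so large that $\mathbf P(\Delta<s)>0$. The right side is positive, and hence $\Lambda(\mathbf I)>0$. ∎

### Proof of Theorem 2

For $y<y'$, take the largest dyadic scale $\delta\le1$ at which the dyadic intervals $J\ni y$ and $J'\ni y'$ are neither equal nor adjacent. This partitions the half-plane $y<y'$ into squares $J\times J'$.

In each square the two intervals are at least $\delta$ apart. If $\delta<1$ then $y'-y\le4\delta$, and in every case $y'-y\le2N\delta$. For given $\delta$ and a given integer part of $N$, there are at most $CN/\delta$ squares.

The squares with $\delta<\lambda^{-2}$ contribute at most $C\lambda^{-2\nu}$ to $U$. This is negligible, since $\lambda^{1-2\nu n}\to0$.

Let $U'$ be the contribution of the remaining squares that have $\delta\le\delta_0$ or $N>N_0$. Put $a=\min(n,1)$. Subadditivity for $n\le1$, and Jensen's inequality for $n>1$, give

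$$U'^{\,n}\le C\sum(N\delta)^{\nu n}\big[\rho(J)\rho(J')\big]^a.$$

Apply (15) with $k=2$, $r=1$ and $b_1=\sup J$. We obtain

$$\lambda\,\mathbf E\,U'^{\,n}\le C\sum_{\delta\le\delta_0\text{ or }N>N_0}N^{\nu n+1}e^{-cN^2}\,\delta^{\nu n-1/2-\varepsilon},$$

where the sum runs over dyadic $\delta$ and integer $N$. Since $\nu n>1/2$, for small $\varepsilon$ this tends to zero as $\delta_0\to0$ and $N_0\to\infty$, uniformly in $\lambda$.

By subadditivity or Minkowski's inequality, it now suffices to treat the finitely many other squares. Subdivide them into squares of one small dyadic size, and replace $v$ on each by its supremum or its infimum. This bounds their contribution above and below by finite sums $\sum_ix_i$, where $x_i=v_i\,\rho(J_i)\rho(J_i')$. Separating the largest term shows that

$$\Big|\Big(\sum_ix_i\Big)^n-\sum_ix_i^n\Big|\le C\sum_{i\ne j}(x_ix_j)^{a/2}.$$

Two different squares involve at least three different intervals. By Theorem 1 with $k=3$, the right side therefore has expectation $O(\lambda^{-2})$. By (9),

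$$\lambda\,\mathbf E\,x_i^n\to v_i^n\,\frac{\Gamma(n)^2}{\Gamma(2n)}\,\Lambda(J_i,J_i').$$

Refine the subdivision, and then send $\delta_0\to0$ and $N_0\to\infty$. This gives (11). The limit is finite because the bounds above show that $\lambda\,\mathbf E\,U^n$ stays bounded. ∎

## IV. Conclusions

We have found how often the free end of a directed polymer is shared among $k$ prescribed regions, and with which weights. In these samples the weights are asymptotically independent of the free energy and follow the measure $\mu$. The positions and the free energy are governed by the determinant (7).

The derivation rests on four points:

1. The shift inequalities (13) spread the free energies of the regions over a window of width $s$, at a cost that vanishes with $s$.
2. The change of variables (16) separates the thermal weights from the zero-temperature problem.
3. The bound (15) controls configurations that are far away or close to a boundary point. This is needed for the adjacent half-lines in (2).
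4. The Brownian expansion of the barrier kernel sums to a single $k\times k$ determinant.

As a by-product, shear invariance fixes the averaged thermal variance to be exactly $t$ (see [9]). With $n=1$ in (12), this gives the sum rule $\int_0^\infty\ell^2\sigma(\ell)\,d\ell=\frac12$.

Our results concern the white-noise model, with intervals and test functions fixed on the scale $t^{2/3}$. We have not obtained rates of convergence, pointwise convergence of densities, or the behaviour of (12) for $n\le1/4$. The amplitudes are given as integrals and have not been evaluated numerically.
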